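# Thinned local quasi-likelihood in generalized varying-coefficient models: asymptotic normality and minimax rates under slow strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Lin and Huang proved asymptotic normality of an iterative local quasi-likelihood estimator for independent observations. We obtain the same bias and variance for stationary strongly mixing data after discarding a vanishing fraction of the local sample. Besides smoothness, we assume moments of an order above two, locally bounded joint densities for the index, and errors that have mean zero given the current covariates and the past of the index. For every mixing rate we give an explicit sequence $v_n$ such that the limit law holds, with suitable thinning, when the bandwidth satisfies $hv_n\to0$ and $nh\to\infty$. No estimator obeys it uniformly when $hv_n\to\infty$. The minimax rate for coefficients with $s$ derivatives is $n^{-s/(2s+1)}+(v_n/n)^{1/2}$. For local linear fitting with four moments and $h\asymp n^{-1/5}$, the mixing exponent must exceed $8/7$ instead of the classical $3$. For bounded data it must exceed $2/3$ instead of $2$.

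**Keywords** Generalized varying-coefficient models · Local quasi-likelihood · Strong mixing · Thinning · Minimax rate

**Mathematics Subject Classification** Primary 62G08; Secondary 62G20, 62M10

## 1 Introduction

Quasi-likelihood (Wedderburn 1974) fits a regression from its mean and variance alone. The generalized varying-coefficient model also lets the effects of covariates $X\in\mathbb R^p$ change with a scalar index $U$:

$$
E(Y\mid X,U)=\mu(\eta),\qquad \operatorname{Var}(Y\mid X,U)=\sigma^2V\{\mu(\eta)\},\qquad \eta=X^Tb(U). \tag{1}
$$

The inverse link $\mu$ and the variance function $V$ are known, while $b$ and $\sigma^2>0$ are unknown.

Zhao et al. (2016) estimate $b(u_0)$ by iteratively reweighted local polynomial fitting, which they call the NIWQL method. Their Theorem 1 builds on Cai et al. (2000a). It gives a normal limit at rate $(nh)^{1/2}$ for independent observations, assuming four moments and a concave quasi-likelihood. Their application, however, is a daily series of hospital admissions. We ask how much serial dependence the conclusion of that theorem can withstand.

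Kernel smoothing is known to weaken the effect of dependence (Robinson 1983; Hart 1996). The standard results for general strongly mixing data are those of Masry and Fan (1997) and, for varying coefficients, Cai et al. (2000b). With moments of order $\delta>2$ they require

$$
\sum_k k^{c}\alpha(k)^{1-2/\delta}<\infty\quad\text{for some }c>1-2/\delta. \tag{2}
$$

If $\alpha(k)\asymp k^{-\gamma}$, this means $\gamma>(2\delta-2)/(\delta-2)$, which is never less than two.

Longer memory has been treated under specific structures. Examples are Gaussian-subordinated or linear errors (Csörgő and Mielniczuk 1999; Mielniczuk and Wu 2004) and martingale errors (Laïb and Louani 2010). Viennet (1997) and Deb and Mukherjee (2024) allow slow absolute regularity, but study global risks. For independent data, recent work addresses unknown link and variance functions (Lin et al. 2022) and unknown error laws (Young et al. 2026).

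We divide time into blocks of length $\ell=o(1/h)$ and keep only the first observation in each block that falls in the kernel window. This prevents a long visit to the window from dominating the fit. The selection creates no bias provided the errors have mean zero given the current covariates and past index values. That condition is automatic under independence. It is not needed under (2), but we show that it cannot simply be dropped for $\gamma<2$.

Under this condition and the regularity conditions of Sect. 3, we obtain the independent-data limit law and determine the minimax rate for every mixing sequence. We also construct a process, with any prescribed $\gamma<2$, for which the unthinned estimator fails. To our knowledge these results are new even for ordinary nonparametric regression.

Several ingredients are borrowed. Keeping one observation per cluster is familiar from extreme value analysis (Davison and Smith 1990) and first-visit Monte Carlo (Singh and Sutton 1996). Our limit theorem uses Bernstein blocks and the covariance inequality of Rio (1993). Sharp mixing conditions for ordinary partial sums, and counterexamples based on long excursions, are due to Doukhan et al. (1994) and Rio (1995).

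Section 2 defines the estimator and Sect. 3 states the main results. Section 4 compares them with the theory for the unthinned estimator, and Sect. 5 concludes. Proofs are in the Appendix.

## 2 The estimation process

We observe $(U_i,X_i,Y_i)$, $1\le i\le n$, from a strictly stationary process whose marginal law satisfies (1). Fix a polynomial degree $m\ge0$ and put $s=m+1$.

### 2.1 Thinning the local sample

Let $W=[u_0-h,u_0+h]$. Divide time into $N=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$, ignoring any remainder. Set $D_i=1$ if $i$ is the first time in its block at which $U_i\in W$, and $D_i=0$ otherwise.

Under condition C4 below, the expected fraction of visits to $W$ that thinning removes is $O(\ell h)$. In contrast, keeping every $\ell$th observation would divide the local sample size by $\ell$.

### 2.2 The thinned NIWQL estimator

Write

$$
\pi(x)=(1,x,\ldots,x^m)^T,\quad x_i=\frac{U_i-u_0}{h},\quad K_i=K(x_i),\quad \Gamma_i=\pi(x_i)\otimes X_i .
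$$

The target $\xi^*$ stacks the vectors $h^jb^{(j)}(u_0)/j!$ for $0\le j\le m$. Define

$$
\psi(t,y)=\frac{\mu'(t)\{y-\mu(t)\}}{V\{\mu(t)\}},\qquad \rho(t)=\frac{\mu'(t)^2}{V\{\mu(t)\}} .
$$

Primes on $\psi$ denote derivatives in $t$. The thinned quasi-score and information are

$$
\Phi(\xi)=\frac1{nh}\sum_iD_iK_i\Gamma_i\psi(\Gamma_i^T\xi,Y_i),\qquad
H(\xi)=\frac1{nh}\sum_iD_iK_i\rho(\Gamma_i^T\xi)\Gamma_i\Gamma_i^T .
$$

### 2.3 The implementation of the thinned method

- **Step 1.** Compute the indicators $D_i$.
- **Step 2.** Find the root $\hat\xi^{(0)}$ of
$$\Phi_0(\xi)=\frac1{nh}\sum_iD_iK_i\Gamma_i\{Y_i-\mu(\Gamma_i^T\xi)\}.$$
For increasing $\mu$ this is a concave maximization problem.
- **Step 3.** Iterate $\hat\xi^{(t+1)}=\hat\xi^{(t)}+H(\hat\xi^{(t)})^{-1}\Phi(\hat\xi^{(t)})$.

Let $\hat\xi$ be any iterate with $t\ge1$, or the limit of the iterates, and set it to zero if it is undefined. Its first $p$ coordinates form $\hat b(u_0)$. For $\ell=1$, Step 3 is the iteration of Zhao et al. (2016).

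## 3 Asymptotic theory

Put

$$
\Theta=\int K\pi\pi^T,\qquad \Theta^*=\int K^2\pi\pi^T,\qquad \theta=\int x^sK(x)\pi(x)\,dx,
$$

and $\Pi(u)=E\{\rho(\eta)XX^T\mid U=u\}$. For a fixed ball $\mathcal B$ centered at $b(u_0)$, define the envelope

$$
F=1+(1+|X|)^3\sup_{\beta\in\mathcal B}\big\{|\psi|+|\psi'|+|\psi''|+|Y-\mu|+|\mu'|+|\mu''|+|\rho|+|\rho'|\big\},
$$

where the functions are evaluated at $t=X^T\beta$ and $y=Y$. Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $i\le0$ and $B$ determined by times $i\ge k$.

We use the following conditions.

**C1.** $K$ is a bounded probability density supported on $[-1,1]$.

**C2.** On $\mathbb R$, $\mu$ is $C^3$ with $\mu'>0$, and $V\circ\mu$ is positive and $C^2$. Near $u_0$, $b$ is $C^s$, $U$ has a positive continuous density $f_U$, and $\Pi$ is continuous. The eigenvalues of $\Pi(u)$ and $E\{\mu'(\eta)XX^T\mid U=u\}$ are bounded away from zero there.

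**C3.** For some $\delta\in(2,\infty]$, the conditional $L^\delta$ norm of $F$ given $U=u$ is bounded near $u_0$.

**C4.** $P(U_i\in W,U_j\in W)\le Ch^2$ for all $i\ne j$ and all small $h$.

**C5.** $E\{Y_i-\mu(\eta_i)\mid X_i,U_i,U_{i-1},U_{i-2},\ldots\}=0$.

**C6.** $\alpha(k)\le a(k)$, where $a$ is nonincreasing, $a(0)=1$ and $a(k)\to0$.

**C7.** $h\to0$ and $nh\to\infty$.

For bounded $X$, C3 is just a conditional moment bound on $Y$. Locally bounded joint densities of $(U_i,U_j)$, with a common bound, imply C4. Condition C5 holds for autoregressions with martingale difference errors. It also holds for serially correlated errors that are centered given the covariate process. Concavity of the quasi-likelihood is not assumed.

Let $T$ be a positive integer random variable with $P(T>k)=a(k)$. Define

$$
q=\frac{\delta}{\delta-2},\qquad k_n=\min\{k\ge1:na(k)\le k\},\qquad v_n=\big\{E\min(T,k_n)^q\big\}^{1/q}, \tag{3}
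$$

with $q=1$ when $\delta=\infty$. Thus $v_n^q\asymp\sum_{0\le k<k_n}(k+1)^{q-1}a(k)$. Finally, let

$$
\lambda_n=\begin{cases}hv_n/(\ell h)^2,&k_n>\ell,\\ 0,&k_n\le\ell.\end{cases}
$$

**Theorem 1** *Assume C1–C7, $\ell h\to0$ and $\lambda_n\to0$. Then the iteration converges with probability tending to one, and*

$$
\sqrt{nh}\left\{\hat\xi-\xi^*-\frac{h^s}{s!}(\Theta^{-1}\theta)\otimes b^{(s)}(u_0)+o_P(h^s)\right\}\xrightarrow{D}N(0,\Sigma), \tag{4}
$$

*where*

$$
\Sigma=\frac{\sigma^2}{f_U(u_0)}(\Theta^{-1}\Theta^*\Theta^{-1})\otimes\Pi(u_0)^{-1}.
$$

*Moreover $H(\hat\xi)^{-1}\hat JH(\hat\xi)^{-1}\to\Sigma$ in probability, where*

$$
\hat J=\frac1{nh}\sum_iD_iK_i^2\psi(\Gamma_i^T\hat\xi,Y_i)^2\,\Gamma_i\Gamma_i^T .
$$

An admissible block length exists whenever $hv_n\to0$: take $\ell h\sim(hv_n)^{1/4}$. Since $v_n\le k_n=o(n)$, every mixing rate, however slow, admits bandwidths for which (4) holds. No long-run variance has to be estimated.

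For independent data $k_n=1$, so $\ell=1$ is allowed. This recovers the limit law of Zhao et al. (2016), written here with the usual quasi-likelihood information $\Pi$.

The proof is uniform in the law of the process. The law may depend on $n$ if $a$ and the bounds in C2–C4 stay fixed, $\sigma^2$ converges, and $b^{(s)}$, $f_U$ and $\Pi$ converge uniformly near $u_0$.

The next result shows that $v_n$ is intrinsic to the problem. Put

$$
r_n=n^{-s/(2s+1)}+(v_n/n)^{1/2}.
$$

**Theorem 2** *Let $a$ be any sequence as in C6, and let $\delta\in(2,\infty]$.*

*(a) Assume C1–C6. Take $h\asymp n^{-1/(2s+1)}$ and $\ell=\lfloor c_0/h\rfloor$, with $c_0>0$ sufficiently small. Then $\hat b(u_0)-b(u_0)=O_P(r_n)$. The bound is uniform over processes sharing the bounds in C2–C4, including local upper and lower bounds on $f_U$ and upper bounds on the first $s$ derivatives of $b$.*

*(b) Fix $\sigma$, a coordinate $j$, a bounded function $b$ and a law of $(U,X)$ satisfying C2. Suppose that $X$ is bounded and that its conditional law is weakly continuous in $u$. For every large $n$ there are two stationary processes with this covariate law, satisfying (1) and C2–C6 with bounds independent of $n$, such that every estimator $\tilde b_j$ has*

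$$
P\{|\tilde b_j-b_j(u_0)|\ge c_1r_n\}\ge1/4
$$

*under one of them. Here $b_j$ is the true coefficient of that process, and $c_1>0$ does not depend on $n$.*

The pair giving the term $(v_n/n)^{1/2}$ has coefficient functions that differ by a constant, so its two bias terms in (4) coincide. Therefore no estimator satisfies (4) uniformly when $hv_n\to\infty$.

**Corollary 1** *Let $a(k)\asymp k^{-\gamma}$ and $h\asymp n^{-1/(2s+1)}$, and put*

$$
\gamma^*=\frac{2sq}{2s+q+1}.
$$

*If $\gamma>\gamma^*$ and C1–C6 hold, then (4) holds with $\ell=\lfloor1/(h\log n)\rfloor$, a choice that uses neither $\gamma$ nor $\delta$. If $\gamma<\gamma^*$, the minimax rate in Theorem 2 is $n^{-\gamma(1-1/\delta)/(1+\gamma)}$, which is slower than $n^{-s/(2s+1)}$.*

## 4 Comparisons with the unthinned estimator

### 4.1 Mixing thresholds

Condition (2) reads $\gamma>q+1$. The threshold for the ordinary central limit theorem with $\delta$ moments is $q$ (Doukhan et al. 1994), and $\gamma^*$ lies strictly below both. Table 1 gives some values. For $m=1$ and $\delta>5$, the mixing coefficients need not be summable.

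**Table 1** Mixing thresholds for local linear fitting with $h\asymp n^{-1/5}$

| Moment order $\delta$ | Condition (2) | $\gamma^*$, under C5 |
|---|---|---|
| $3$ | $4$ | $3/2$ |
| $4$ | $3$ | $8/7$ |
| $6$ | $5/2$ | $12/13$ |
| $\infty$ | $2$ | $2/3$ |

### 4.2 The roles of thinning and of condition C5

**Theorem 3** *Consider $X=1$, $\mu(t)=t$, $V=1$, $\sigma=1$, $U$ uniform on $[0,1]$, and $u_0\in(0,1)$. Let $a(k)=k^{-\gamma}$ for $k\ge1$, where $0<\gamma<2$.*

*(a) Assume C1, and let $m\ge1$ and $h\asymp n^{-1/(2s+1)}$. There is a single stationary process with $b=0$ and $|Y_i|=1$, satisfying (1) and C2–C6, for which $\sqrt{nh}\,\hat b(u_0)$ is not bounded in probability when $\ell=1$.*

*(b) If C5 is omitted, the lower bound of Theorem 2(b) holds with $n^{-s/(2s+2/\gamma)}$ in place of $r_n$, even for bounded responses.*

For bounded data, $m\ge1$ and $s/(s+1)<\gamma<2$, the thinned estimator thus satisfies (4), while the unthinned one can fail. In that range no estimator can restore the independent-data rate without an assumption such as C5.

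## 5 Concluding remarks

Under C1–C7, removing a vanishing fraction of the local sample preserves the independent-data limit law whenever $hv_n\to0$. The minimax lower bound rules out any uniform extension to $hv_n\to\infty$. At the boundary $\gamma=\gamma^*$ we obtain the optimal rate, but not a limit distribution. The results are pointwise, with $p$ and the smoothness fixed, and we have not studied the finite-sample choice of $\ell$.

## Appendix

We write $\lesssim$ for inequality up to a constant and use three standard facts.

**(F1)** (Rio 1993) Suppose that $\zeta$ and $\zeta'$ are identically distributed and square integrable, with mixing coefficient at most $\alpha$. Then $|\operatorname{Cov}(\zeta,\zeta')|\le4\int_0^\alpha Q^2$, where $Q$ is the upper-tail quantile function of $|\zeta|$.

**(F2)** (Volkonskii and Rozanov 1959) Suppose that $V_1,\ldots,V_J$ have modulus at most one and depend on successive time intervals separated by at least $k$. Then $|E\prod V_j-\prod EV_j|\le16(J-1)\alpha(k)$.

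**(F3)** If $Z$ has characteristic function $\varphi$, then $P(|Z|>2/t)\le t^{-1}\int_{-t}^t|1-\varphi|$.

### A limit theorem for thinned sums

**Lemma 1** *Assume C3, C4, C6 and C7, with $f_U$ bounded near $u_0$, and let $c=\ell h\le1$. Let $G_i=g_n(U_i,X_i,Y_i)$ be real, with $|G_i|\lesssim F_i1\{U_i\in W\}$. Put $S=\sum_iD_iG_i$. Then:*

*(i) $ES/(nh)=EG_1/h+O(c^{1-1/\delta})+o(1)$.*

*(ii) $S-ES=O_P[\{nh(1+\lambda_n)\}^{1/2}]$.*

*(iii) If $c\to0$, $\lambda_n\to0$ and $EG_1^2/h\to\omega^2$, then $(S-ES)/\sqrt{nh}\xrightarrow{D}N(0,\omega^2)$.*

*Proof* By C4, $P(U_i\in W,D_i=0)\lesssim\ell h^2=ch$ for $i\le N\ell$. Also $\|G_i\|_\delta\lesssim h^{1/\delta}$. Hölder's inequality gives

$$
E\{|G_i|^j(1-D_i)\}\lesssim hc^{1-j/\delta},\qquad j=1,2. \tag{5}
$$

Since $N\ell/n\to1$, this proves (i).

Put $\kappa=\lceil k_n/\ell\rceil$. The definition of $k_n$ and the bound $v_n^q\ge k_n^qa(k_n-1)$ imply

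$$
a(\kappa\ell)\le k_n/n\le\kappa/N,\qquad k_n^{q+1}\le2nv_n^q. \tag{6}
$$

*Variances.* Let $\zeta_j$ be the sum of $D_iG_i$ over block $j$. These variables are stationary, and each sum has at most one nonzero term. Hence, using (5),

$$
\|\zeta_j\|_\delta\lesssim c^{1/\delta},\qquad |E\zeta_j|\lesssim c,\qquad E\zeta_j^2=\ell EG_1^2+O(c^{1+1/q}).
$$

By C4, two adjacent blocks both contain visits to $W$ with probability $O(c^2)$. Therefore $E|\zeta_1\zeta_2|\lesssim c^{2/\delta}c^{2/q}=c^{1+1/q}$.

Fix an integer $M\ge1$. Realize $T$ on $(0,1)$ as $T(t)=\#\{k\ge0:a(k)>t\}$. If $k_n>\ell$, then

$$
\#\{1\le j\le M\kappa:a(j\ell)>t\}\le\min\{M\kappa,T(t)/\ell\}\le2M\min\{T(t),k_n\}/\ell .
$$

By (F1) and Hölder's inequality with $1/q+2/\delta=1$,

$$
\sum_{j=1}^{M\kappa}|\operatorname{Cov}(\zeta_1,\zeta_{j+2})|\lesssim Mc^{2/\delta}v_n/\ell\le Mc\lambda_n .
$$

If $k_n\le\ell$, then $\kappa=1$ and $a(\ell)\le c/(nh)$. The same sum is then at most a constant times $Mc^{2/\delta}\{c/(nh)\}^{1/q}=Mc(nh)^{-1/q}$. In both cases, uniformly in $J\le M\kappa$,

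$$
\operatorname{Var}(\zeta_1+\cdots+\zeta_J)=Jc\left[\frac{EG_1^2}{h}+O\big\{c^{1/q}+M\lambda_n+M(nh)^{-1/q}\big\}\right]. \tag{7}
$$

*Proof of (ii).* Split the centered $\zeta_j$ into consecutive groups of size $M\kappa$, the last possibly shorter. Consider the sum over the odd groups, divided by $\{nh(1+\lambda_n)\}^{1/2}$. By (F2) and (6), its characteristic function is within $16/M$ of the one obtained by making the groups independent. By (7), the latter is within $CMt^2$ of one at argument $t$. Taking $M$ large and then $t$ small in (F3) proves tightness. The even groups are treated identically.

*Proof of (iii).* If $k_n>\ell$, then (6) and $q+1\le2q$ give

$$
(k_n/\ell)^{q+1}\le2nh\,(hv_n)^q/c^{q+1}\le2nh\,\lambda_n^q .
$$

Otherwise $\kappa=1$. Thus $\kappa^{q+1}=o(nh)$ in either case. Because $1/2-1/(2\delta-2)=1/(q+1)$, we can choose $A_n\to\infty$ with

$$
(nh)^{1/(2\delta-2)}=o(A_n),\qquad \kappa A_n=o(\sqrt{nh}).
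$$

Replacing $G_i$ by $G_i1\{|G_i|\le A_n\}$ changes $S$ by $O(nhA_n^{1-\delta})=o(\sqrt{nh})$ in $L^1$. It leaves the limit of $EG_1^2/h$ unchanged. For $\delta=\infty$ it eventually changes nothing. We may therefore assume $|\zeta_j|\le A_n$.

Split the centered $\zeta_j$ into alternating long and short groups, of sizes $M\kappa$ and $\kappa$. For fixed $M$, each group sum and the final remainder are bounded by a deterministic $o(\sqrt{nh})$. If the long groups were independent, (7) and Lindeberg's theorem would show that their total, divided by $\sqrt{nh}$, tends to $N\{0,\omega^2M/(M+1)\}$. The corresponding limit for the short groups is $N\{0,\omega^2/(M+1)\}$.

For each of the two totals, dependence changes the characteristic function by at most $16/M$, by (F2) and (6). Let $n\to\infty$ and then $M\to\infty$. By (F3) the short total becomes negligible in probability, while the characteristic function of the long total approaches $e^{-\omega^2t^2/2}$. ∎

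### Proof of Theorems 1 and 2(a)

Put $e_n=h^s+\{(1+\lambda_n)/(nh)\}^{1/2}$. In both theorems $e_n\to0$, and in Theorem 2(a) $e_n\lesssim r_n$. For $U_i\in W$, Taylor's theorem gives

$$
d_i:=\eta_i-\Gamma_i^T\xi^*=X_i^T\{h^sx_i^sb^{(s)}(u_0)/s!+o(h^s)\}.
$$

For Theorem 2(a) we use only $|d_i|\lesssim|X_i|h^s$.

By C3 and Markov's inequality, $H$, $\Phi'$ and $\Phi_0'$ are Lipschitz with constants $O_P(1)$ on a fixed small ball about $\xi^*$. The same envelope gives

$$
\Phi(\xi^*)=\frac1{nh}\sum_iD_iK_i\Gamma_i\psi(\eta_i,Y_i)-\frac1{nh}\sum_iD_iK_i\Gamma_i\psi'(\eta_i,Y_i)d_i+O_P(h^{2s}). \tag{8}
$$

Since $D_i$ is a function of $U_i,U_{i-1},\ldots$, C5 shows that the first sum has mean exactly zero. Lemma 1(ii) yields $\Phi(\xi^*)=O_P(e_n)$, and likewise $\Phi_0(\xi^*)=O_P(e_n)$.

The quantity $\psi'(\eta_i,Y_i)+\rho(\eta_i)$ is a function of $\eta_i$ times $Y_i-\mu(\eta_i)$. Another use of C5 and Lemma 1(ii) gives

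$$
\Phi'(\xi^*)+H(\xi^*)=o_P(1). \tag{9}
$$

By Lemma 1(i)–(ii),

$$
H(\xi^*)=\int K(x)\,\pi(x)\pi(x)^T\otimes(f_U\Pi)(u_0+hx)\,dx+O(c^{1-1/\delta})+o_P(1). \tag{10}
$$

If $c$ is small enough, its smallest eigenvalue is bounded away from zero with probability tending to one. The same argument applies to $-\Phi_0'(\xi^*)$.

The concave function with gradient $\Phi_0$ is therefore strongly concave on the ball of radius $e_n^{1/2}$ about $\xi^*$, and its gradient at the center is $O_P(e_n)$. It has an interior maximum, which is its unique stationary point. Hence $\hat\xi^{(0)}-\xi^*=O_P(e_n)$.

On the same ball, (9) and the Lipschitz bounds show that the derivative of $\xi\mapsto\xi+H(\xi)^{-1}\Phi(\xi)$ is uniformly $o_P(1)$. This map moves $\xi^*$ by $O_P(e_n)$. With probability tending to one it is thus a contraction of the ball into itself. The iterates converge, and uniformly in $t\ge1$,

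$$
\hat\xi^{(t)}-\xi^*=H(\xi^*)^{-1}\Phi(\xi^*)+o_P(e_n). \tag{11}
$$

This proves Theorem 2(a).

Now let $c\to0$ and $\lambda_n\to0$. By (10), $H(\xi^*)\to f_U(u_0)\Theta\otimes\Pi(u_0)$ in probability. By Lemma 1(i)–(ii), the second term of (8), including its sign, equals

$$
\frac{h^s}{s!}f_U(u_0)\,\theta\otimes\{\Pi(u_0)b^{(s)}(u_0)\}+o_P(h^s).
$$

Model (1) gives $E\{\psi(\eta,Y)^2\mid U,X\}=\sigma^2\rho(\eta)$. By Lemma 1(iii) and the Cramér–Wold device, $\sqrt{nh}$ times the first term of (8) tends to $N\{0,\sigma^2f_U(u_0)\Theta^*\otimes\Pi(u_0)\}$. Substitution in (11) proves (4).

Replacing $\Gamma_i^T\hat\xi$ by $\eta_i$ changes $\hat J$ by $O_P(e_n)$, since $F^2$ has bounded conditional mean. For fixed $A$, Lemma 1(i)–(ii) applies to the terms with $F_i\le A$. The expected norm of the remaining terms tends to zero as $A\to\infty$, uniformly in $n$, by C3. Thus $\hat J\to\sigma^2f_U(u_0)\Theta^*\otimes\Pi(u_0)$ in probability. ∎

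### Episode processes

The remaining proofs share one construction. Episodes of type $j$ have length $l_j$ and starting probability $\nu_j$, where $\sum_jl_j\nu_j\le1/2$. Independently at each integer time, at most one episode starts, and it has type $j$ with probability $\nu_j$. It occupies that time and the next $l_j-1$ times. Each episode carries a sign $\pm1$, and the signs are independent given the types.

Call a time *active* if it lies in exactly one episode. Its probability $\varpi_j$ of being active with type $j$ satisfies

$$
l_j\nu_j/2\le\varpi_j\le l_j\nu_j .
$$

Suppose that the observation at time $i$ is a fixed function of an independent innovation and of the state at $i$, which is either inactive or the type and sign of its episode. The resulting process is stationary, and

$$
\alpha(k)\le2\sum_{j:\,l_j>k}l_j\nu_j. \tag{12}
$$

To see this, delete all episodes starting at times $i\le0$. The observations at times $i\ge k$ then become independent of the original past. They are unchanged unless a deleted episode reaches time $k$, which has probability at most the sum in (12).

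We compare $P_0$, under which all signs are symmetric, with $P_1$, under which signs of type $j$ have mean $\tau_j$. If all lengths are at most $n$, at most $2n$ starting times affect the sample. Data processing then bounds the Kullback–Leibler divergence of the sample laws by

$$
\mathrm{KL}(P_1,P_0)\le2n\sum_j\nu_j\tau_j^2. \tag{13}
$$

If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by at least half the difference of the two parameter values, with probability at least $1/4$ under one of the laws.

### Proof of Theorem 2(b)

Let $\Lambda=\min(T,k_n)$, and let $\epsilon>0$ be a small constant. For $1\le k\le k_n$ take

$$
l_k=k,\qquad \nu_k=\frac{\epsilon P(\Lambda=k)}{k},\qquad A_k=\epsilon\Big(\frac{k}{v_n}\Big)^{q/\delta},\qquad \tau_k=\frac{kA_k}{\sqrt{nv_n}} .
$$

Since $1+2q/\delta=q$, we have $\|A_\Lambda\|_\delta=\epsilon$ and $E(\Lambda A_\Lambda^2)=\epsilon^2v_n$. By (6),

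$$
\tau_k^2\le\epsilon^2k_n^{q+1}/(nv_n^q)\le2\epsilon^2,
$$

so the sign distributions exist. Bound (12) gives $\alpha(k)\le2\epsilon a(k)\le a(k)$, and the right side of (13) equals $2\epsilon^3$.

At an active time of type $k$, let $Z_i$ be $A_k$ times the sign. Otherwise let $Z_i=0$. Under both laws $\|Z_i\|_\delta\le\epsilon$, and $EZ_i^2$ has the same value. Also $E_0Z_i=0$, whereas

$$
r:=E_1Z_i=\sum_k\varpi_kA_k\tau_k\asymp\epsilon^3(v_n/n)^{1/2}\to0 .
$$

Draw the $(U_i,X_i)$ independently from the given law, independently of the episodes. Put

$$
\mu_0=\mu(\eta),\qquad \mu_1=\mu(\eta+rX_j),\qquad V_0=\sigma^2V(\mu_0),\qquad V_1=\sigma^2V(\mu_1),
$$

where $X_j$ is the $j$th coordinate of $X$. The functions

$$
g_1=\frac{\mu_1-\mu_0}{r},\qquad g_2=\frac{V_1+(\mu_1-\mu_0)^2-V_0}{r}
$$

are uniformly bounded, and $V_0\ge V_*$ for a constant $V_*>0$. At each time, using an independent symmetric sign $R$, define

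$$
Y=\mu_0+g_1Z+R\{V_0+g_2Z+C_1(Z^2-EZ^2)-g_1^2Z^2\}^{1/2}.
$$

Choose $C_1$ so large that $V_*/2+g_2z+(C_1-g_1^2)z^2\ge0$ for all $z$, and then choose $\epsilon$ with $C_1\epsilon^2\le V_*/2$. The square root is then well defined. The rule generating $Y$ is the same under both laws, so (13) applies.

Given the entire covariate process, $Y-\mu_0$ has mean $g_1EZ$ and second moment $V_0+g_2EZ$. Hence $Y$ has conditional mean and variance $(\mu_0,V_0)$ under $P_0$ and $(\mu_1,V_1)$ under $P_1$. Both processes satisfy (1) and C5, and their $j$th coefficients differ by the constant $r$. Conditions C2 and C4 follow from the assumptions on the covariates, and C3 follows from $|Y|\lesssim1+|Z|$. This proves the lower bound of order $(v_n/n)^{1/2}$.

For the other term, use independent observations whose standardized errors have a compactly supported density with Lipschitz square root. Put $h_1=n^{-1/(2s+1)}$ and add $\epsilon h_1^s\chi_0\{(u-u_0)/h_1\}$ to $b_j$. Here $\chi_0$ is smooth, supported on $[-1,1]$, and satisfies $|\chi_0|\le\chi_0(0)=1/2$. The squared Hellinger distance between the two sample laws is $O(\epsilon^2nh_1^{2s+1})=O(\epsilon^2)$. The two-point argument gives a lower bound of order $h_1^s$. Taking the pair with the larger separation completes the proof. ∎

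### Proof of Corollary 1

Here $k_n\asymp n^{1/(1+\gamma)}$. By (3), $v_n$ is bounded if $\gamma>q$, has order $(\log n)^{1/q}$ if $\gamma=q$, and has order $n^{(1-\gamma/q)/(1+\gamma)}$ if $\gamma<q$. The last exponent is below $1/(2s+1)$ exactly when $\gamma>\gamma^*$. So for every $\gamma>\gamma^*$ we have $\lambda_n\lesssim hv_n\log^2n\to0$, and Theorem 1 applies. For $\gamma<\gamma^*$, substitute $v_n$ in $r_n$. ∎

### Proof of Theorem 3

Give type $j$ a window $W_j=[u_0-h_j,u_0+h_j]$. Conditionally on the episodes, draw the $U_i$ independently. Use the uniform law on $W_j$ at active times of type $j$, and at inactive times use the density

$$
\frac{1-\sum_j\varpi_j1_{W_j}(u)/(2h_j)}{1-\sum_j\varpi_j},\qquad 0\le u\le1 .
$$

For the choices below this density lies between $0$ and $2$. Each $U_i$ is then uniform on $[0,1]$, and the signs are independent of the $U_i$ given the types. By the Cauchy–Schwarz inequality, all joint densities of pairs of indices are bounded by

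$$
4+\sum_j\varpi_j/(2h_j)^2. \tag{14}
$$

*(a)* Let $n_j=2^j$, and let $h_j$ be the bandwidth at sample size $n_j$. Put $\beta=\min(2/\gamma,2)>1$. For $j\ge j_0$ take

$$
l_j=\lfloor h_j^{-\beta}\rfloor,\qquad \nu_j=h_j^2/(j^2l_j),
$$

with $j_0$ large enough that $\sum l_j\nu_j\le1/10$ and $\sum_{j\ge j_0}j^{-2}\le1/2$. Since $h_j^2\le l_j^{-\gamma}$, (12) gives $\alpha(k)\le k^{-\gamma}$. Bound (14) is finite.

Let $Y_i$ be the episode's sign at an active time and an independent sign otherwise, with all signs symmetric. Then (1) and C2–C6 hold with $b=0$.

Take $n=n_j$, and write $h=h_j$ and $l=l_j$. With $e_1$ the first unit vector, the unthinned estimator is

$$
\hat b(u_0)=e_1^TH^{-1}\frac1{nh}\sum_iK_i\pi(x_i)Y_i .
$$

We have $H\to\Theta$ in probability. Indeed, apply Lemma 1 with block length $\lfloor c/h\rfloor$, use (5) to restore the discarded terms, and let $c\downarrow0$.

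Condition on everything except the signs of type $j$. The estimator is then an affine function of these independent signs. The number of type $j$ episodes contained in $\{1,\ldots,n\}$ is $N_j\{1+o_P(1)\}$, where $N_j=nh^2/(j^2l)$. Since $s\ge2$ and $\beta\le2$, we have $N_j\to\infty$.

For any one such episode, Markov's inequality shows that at least half of its times are active with probability at least $4/5$. On that event, the average of $K_i\pi(x_i)$ over its active times tends in probability to $\Theta e_1/2$. Apply Markov's inequality once more, to the number of episodes for which either property fails. For large $j$, with probability at least $1/2$, at least $N_j/3$ of the signs have coefficients of size at least $l/(8nh)$.

The Littlewood–Offord inequality (Erdős 1945) concerns a sum of $J$ independent symmetric signs with coefficients of size at least $w$. It states that the sum falls in any interval of length $w$ with probability $O(J^{-1/2})$. On the event above, for every fixed $x$, the conditional probability of $\sqrt{nh}\,|\hat b(u_0)|\le x$ is therefore at most a constant times

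$$
N_j^{-1/2}\big(1+x\sqrt{nh}/l\big)=N_j^{-1/2}+xj(lh)^{-1/2}\to0 .
$$

This proves that $\sqrt{nh}\,\hat b(u_0)$ is not bounded in probability.

*(b)* Use a single type, with

$$
h_1=n^{-1/(2s+2/\gamma)},\qquad l_1=\lfloor h_1^{-2/\gamma}\rfloor,\qquad \nu_1=\frac{h_1^2}{2l_1},\qquad \tau_1=\epsilon h_1^{s-1}.
$$

Bounds (12) and (14) give C6 and C4, and (13) is $O(\epsilon^2)$. Let $Z_i$ be the sign at active times and zero otherwise. Put

$$
\chi(u)=\chi_0\{(u-u_0)/h_1\},\qquad \bar b(u)=\frac{\tau_1\varpi_1}{2h_1}\chi(u),
$$

and, with an independent symmetric sign $R$, define

$$
Y=Z\chi(U)+R\{1+Z\chi(U)\bar b(U)-Z^2\chi(U)^2\}^{1/2}.
$$

This response is bounded. Under $P_0$ it has conditional mean zero and variance one given $U$. Under $P_1$ we have $E(Z\mid U)\chi(U)=\bar b(U)$, so its conditional mean is $\bar b(U)$ and its conditional second moment is $1+\bar b(U)^2$. Thus (1) holds under both laws with $\sigma=1$.

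The first $s$ derivatives of $\bar b$ are uniformly bounded, and $\bar b(u_0)\asymp h_1^s=n^{-s/(2s+2/\gamma)}$. The two-point argument completes the proof. ∎
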